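\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{\widetilde P}
\newcommand{\tE}{\widetilde E}
\newcommand{\tp}{^{\intercal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp bounds on the value of observations in Kalman-Bucy filtering under drift uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We determine how much the minimum mean square estimator of Ji, Kong, Sun and Zhang gains, when the observations are weak, over the best estimator that ignores them. The system is linear, with nondegenerate noises and a nonzero observation matrix. The convex $g$-expectation has a deterministic generator $g_1(z_1)+g_2(z_2)$ such that $\partial g_2(0)$ has nonempty interior, as under $\kappa$-ignorance. In the first part, the observation matrix is multiplied by $\eps\to0$. The classical filter then gains an amount of order $\eps^2$. We prove that the minimax gain is $\exp(-(I+o(1))\eps^{-4})$ and give a variational formula for $I\in(0,\infty)$ in every dimension. For a fixed system with constant coefficients and one observation channel, whose drift is uncertain within $\pm\mu$, the gain at a small time $T$ is
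\[
\exp\Big(-\Big(\frac{27\pi^2}{8}+o(1)\Big)\frac{\mu^2R}{(HQH\tp)^2\,T^3}\Big).
\]
In the second part, only the observation drift is uncertain and the observation noise is large. We find the exact size of the uncertainty at which the gain changes from polynomially small to exponentially small.

\textbf{Key words.} Kalman-Bucy filtering; drift uncertainty; $g$-expectation; minimax lower bound; value of information; large deviations

\textbf{AMS subject classifications.} 60G35, 93E11, 62C20, 60F10

\section{Introduction}

The Kalman-Bucy filter profits from observations however weak they are. Consider, under a probability measure $\mathbb P$, the system
\begin{equation}\label{system}
\left\{
\begin{array}{rll}
dx(t)&=(B(t)x(t)+b(t))dt+dw(t), & x(0)=x_0,\\
dm(t)&=(\eps H(t)x(t)+h(t))dt+dv(t), & m(0)=0,
\end{array}\right.
\end{equation}
where $w$ and $v$ are independent Brownian motions with covariance rates $Q(t)$ and $\sigma^2R(t)$. The parameters $\eps$ and $\sigma$ measure the strength of the sensor and of its noise. By the Riccati equation, the filter improves on the constant estimator $\mathbb Ex(T)$ by an amount of order $\eps^2$ as $\eps\to0$, and of order $\sigma^{-2}$ as $\sigma\to\infty$, provided $H\ne0$. For constant coefficients the improvement is of order $T^3$ as $T\to0$.

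Suppose now that the drifts are uncertain in the sense of Chen and Epstein \cite{CE}. Ji, Kong and Sun studied the minimax estimator of $x(T)$ with uncertainty in the signal \cite{JKS1} and in the observation \cite{JKS2}. Ji, Kong, Sun and Zhang \cite{JKSZ} allowed both and measured the error by a convex $g$-expectation:
\[
V=\inf_\zeta\mathcal E_g\big[|x(T)-\zeta|^2\big],
\]
where $\zeta$ runs over functions of the observations. They showed that the minimum mean square estimator (MMSE) is the conditional mean under a worst-case prior, and they left the calculation of this prior open \cite[Remark 3.9]{JKSZ}. Zhang and Xiong \cite{ZX} later treated nonlinear systems with signal uncertainty and characterized the worst-case prior by a forward-backward system. Allan and Cohen \cite{AC} developed a different approach through penalized parameters. For relative entropy ambiguity in discrete time, minimax filters of Kalman type are known \cite{LN}.

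The results of \cite{JKS1,JKS2,JKSZ,ZX} do not say how much the MMSE achieves. We compare $V$ with the minimax error $V_0$ of a constant estimator and study the \emph{value of the observations}
\[
\Delta=V_0-V .
\]
An upper bound on $\Delta$ is a lower bound on the error of every filter, linear or not. We assume that $Q$ and $R$ are uniformly positive definite, that $H$ is not almost everywhere zero, and that $g=g_1(z_1)+g_2(z_2)$ is deterministic.

In the first part of the paper, $\partial g_2(0)$ has nonempty interior. This covers the $\kappa$-ignorance generator $\mu(|z_1|_1+|z_2|_1)$ with $\mu>0$. For $\sigma=1$, Theorem \ref{main} states that
\begin{equation}\label{intro1}
\lim_{\eps\to0}\eps^4\log\Delta=-I,
\end{equation}
where $I\in(0,\infty)$ is given by (\ref{I}) and does not depend on $g_1$. Thus no expansion of $V$ in powers of $\eps$ detects the observations. The same phenomenon occurs at short times in a fixed system. Let $\eps=\sigma=1$, let the observation be scalar with $g_2(z)=\mu|z|$, and let $H,Q,R$ be continuous at $0$ with $H(0)\neq0$. Then Corollary \ref{short} gives
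\[
\lim_{T\to0}T^3\log\Delta=-\frac{27\pi^2}{8}\,\frac{\mu^2R(0)}{(H(0)Q(0)H(0)\tp)^2}.
\]

The obvious way for a prior to hide the signal is to cancel $\eps Hx$ by the uncertain drift for as long as the constraint allows. This fails with probability $\exp(-c\eps^{-2})$, so it does not give even the right power in (\ref{intro1}). Our priors continue to hide the signal after cancellation has become impossible. They raise the likelihood of the signal paths that can still be masked and lower that of the others, at a rate given by a coarse total variation of the observation path. A small further drift then removes the remaining correlation between the signal and the estimator. This breaks down only on a large deviation of the observation noise. An argument based on the innovation process shows that no prior has a better exponent.

In the second part, $\eps=1$, $g=\mu|z_2|_1$ as in \cite{JKS2}, and $\sigma\to\infty$. Let $\mu_c$ be $\sqrt{\pi/2}$ times the essential supremum of the standard deviations of the coordinates of $H(t)x(t)$. Theorem \ref{threshold} shows that $\Delta$ is of order $\sigma^{-2}$ if $\mu<\mu_c$, whereas $-\log\Delta$ is of order $\sigma^2$ if $\mu>\mu_c$.

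We know of no earlier result on the order of $\Delta$ in this model, but there are qualitative precedents. Model uncertainty can make weak signals undetectable, as in the SNR walls of Tandra and Sahai \cite{TS}, and can make optimal portfolios insensitive to news \cite{IGC}. Without ambiguity, a short observation can be almost worthless when there are only two actions \cite{KMS}. Here the loss is quadratic, and $\Delta$ is always positive. Our proofs use the reference measure and the innovations of classical filtering \cite{LS}. The idea of choosing a drift from a martingale integrand comes from the duality theory of backward equations \cite{EPQ,CE}.

Section 2 sets up the problem and reduces it to a normal form. Section 3 treats weak sensors and short horizons, and Section 4 treats large noise. The Appendix contains the standard results that we quote and one integral inequality.

\section{Preliminaries and problem formulation}

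Let $w$ and $v$ have dimensions $n$ and $d$, and put $\Sigma=\sigma^2R$. The coefficients $B,H,b,h,Q,R$ are deterministic, measurable and bounded, and $Q,R$ are uniformly positive definite. We write $(\mathcal F_t)$, $(\mathcal F^w_t)$ and $(\mathcal Z_t)$ for the augmented filtrations of $(w,v)$, $w$ and $m$. The Euclidean norm is $|\cdot|$, the $\ell^1$ norm is $|\cdot|_1$ and the operator norm is $\|\cdot\|$. Also $|y|_R^2=y\tp Ry$ and $\|y\|_R^2=\int_0^T|y(t)|_{R(t)}^2dt$.

\subsection{Prior set and $g$-expectation}

\begin{assumption}\label{gen}
$g(z_1,z_2)=g_1(z_1)+g_2(z_2)$, where $g_1:\mathbb R^n\to\mathbb R$ and $g_2:\mathbb R^d\to\mathbb R$ are convex, vanish at $0$, and are Lipschitz with constant $C_g$.
\end{assumption}

This assumption holds throughout. The convex conjugates $g_i^*$ are nonnegative, lower semicontinuous, and infinite outside the ball of radius $C_g$. For a progressively measurable $\theta=(\theta_1,\theta_2)$ with $|\theta_i|\le C_g$, let $P^\theta$ be the Girsanov measure under which
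\[
w^\theta=w-\int_0^\cdot\theta_1dt,\qquad v^\theta=v-\int_0^\cdot\theta_2dt
\]
are independent Brownian motions with covariance rates $Q$ and $\Sigma$. Put
\[
A_i(\theta)=E^\theta\int_0^Tg_i^*(\theta_i)dt,\qquad A=A_1+A_2,\qquad \Theta=\{\theta:A(\theta)<\infty\}.
\]
Our $\theta$ and $A$ are the negatives of $\theta$ and $\alpha_{0,T}$ in \cite{JKSZ}. For $X\in L^2(\mathcal F_T)$, the $g$-expectation $\mathcal E_g[X]$ is the initial value of the solution of
\[
-d\mathsf Y=g(\mathsf Z_1,\mathsf Z_2)dt-\mathsf Z_1\tp dw-\mathsf Z_2\tp dv,\qquad \mathsf Y(T)=X.
\]
By \cite{EPQ},
\begin{equation}\label{dual}
\mathcal E_g[X]=\sup_{\theta\in\Theta}\{E^\theta X-A(\theta)\}.
\end{equation}
We use (\ref{dual}) as the definition for arbitrary $X\ge0$.

The observation drifts that carry no penalty form the nonempty compact convex set $U=\partial g_2(0)=\{g_2^*=0\}$. Its support function and its width are
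\[
\psi(y)=\max_{u\in U}\ip uy,\qquad \omega(y)=\psi(y)+\psi(-y).
\]
For $g_2=\mu|\cdot|_1$ we have $U=[-\mu,\mu]^d$ and $\omega=2\mu|\cdot|_1$.

\subsection{Problem formulation}

\begin{definition}
Let $V$ and $V_0$ be the infima of $\mathcal E_g[|x(T)-\zeta|^2]$ over all $\mathcal Z_T$-measurable $\zeta$ and over all constant $\zeta$, respectively. The value of the observations is $\Delta=V_0-V$.
\end{definition}

Part (i) of the next lemma is essentially \cite[Theorems 3.5 and 3.6]{JKSZ}. We include a proof because it also gives part (ii). The minimizer has moments of all orders, so it is the MMSE of \cite{JKSZ}.

\begin{lemma}\label{saddle}
(i) There is $\theta^*\in\Theta$ such that, with $E^*=E^{\theta^*}$, the unique minimizer for $V$ is $\hat x(T)=E^*[x(T)|\mathcal Z_T]$, and $V=E^*|x(T)-\hat x(T)|^2-A(\theta^*)$.

(ii) There is a unique minimizer $x^\circ$ for $V_0$. There is an $(\mathcal F_t^w)$-progressive $\theta_1^\circ$ such that, for every $\theta=(\theta_1^\circ,\theta_2)$ with $\theta_2$ taking values in $U$,
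\[
x^\circ=E^\theta x(T),\qquad V_0=E^\theta|x(T)-x^\circ|^2-A(\theta).
\]

(iii) $\Delta\ge E^*|\hat x(T)-x^\circ|^2+A_2(\theta^*)$.
\end{lemma}

\begin{proof}
(i) The densities $f^\theta=dP^\theta/d\mathbb P$ and their reciprocals are bounded in every $L^p$. The densities form a convex set, on which $A$ is convex \cite[Lemmas 3.1 and 3.2]{JKSZ}. Suppose that $f^{\theta^k}$ converges in $L^2$. By the It\^o isometry, $\theta^k$ converges in measure to some $\theta$, and the limit density is $f^\theta$. Fatou's lemma gives $A(\theta)\le\liminf A(\theta^k)$. Hence the sublevel sets of $A$ are weakly compact in $L^2$.

Put $\mathcal R(\theta,\zeta)=E^\theta|x(T)-\zeta|^2-A(\theta)$. The infimum of the first term over $\zeta$ may be taken over bounded $\zeta$, so it is a bounded, weakly upper semicontinuous function of $f^\theta$. Therefore $\inf_\zeta\mathcal R(\theta,\zeta)$ has a maximizer $\theta^*$. Given $\theta\in\Theta$ and $s\in[0,1)$, let $\theta^s$ have density $(1-s)f^{\theta^*}+sf^\theta$, and let $\zeta^s=E^{\theta^s}[x(T)|\mathcal Z_T]$. Then
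\[
\mathcal R(\theta^*,\zeta^0)\ge\mathcal R(\theta^s,\zeta^s)\ge(1-s)\mathcal R(\theta^*,\zeta^0)+s\mathcal R(\theta,\zeta^s).
\]
By Bayes' formula, $\zeta^s\to\zeta^0$ almost surely as $s\downarrow0$. Fatou's lemma gives $\mathcal R(\theta,\zeta^0)\le\mathcal R(\theta^*,\zeta^0)$, so $(\theta^*,\zeta^0)$ is a saddle point. Any minimizer for $V$ then minimizes $\mathcal R(\theta^*,\cdot)$ and equals $\zeta^0$.

(ii) If $X$ is $\mathcal F_T^w$-measurable, the backward equation is solved with $\mathsf Z_2=0$. Thus $\mathcal E_g[X]$ is the $g_1$-expectation of $X$ in $(\mathcal F_t^w)$. Repeat the proof of (i) in this filtration, with the trivial $\sigma$-algebra in place of $\mathcal Z_T$. It remains to note that the restriction of $P^{(\theta_1^\circ,\theta_2)}$ to $\mathcal F^w_T$ does not depend on $\theta_2$, because $v$ is independent of $w$ under $\mathbb P$.

(iii) We have just seen that $\mathcal E_g[|x(T)-x^\circ|^2]$ does not depend on $g_2$. Replacing $g_2$ by $C_g|\cdot|$ in (\ref{dual}) gives $V_0\ge E^*|x(T)-x^\circ|^2-A_1(\theta^*)$. Subtract the formula for $V$ in (i).
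\end{proof}

For $y\in L^2(0,T;\mathbb R^d)$ let $\Gamma(y)=\operatorname{Var}_{\mathbb P}\int_0^T\ip{y}{Hx}dt$. The exponent in our main theorem is
\begin{equation}\label{I}
I=\inf\Big\{\tfrac12\|y\|_R^2:\ \tfrac12\Gamma(y)>\int_0^T\omega(y(t))dt\Big\}.
\end{equation}

\subsection{A normal form}

Let $\Phi$ be the transition matrix of $B$. Put $F(t)=\Phi(T,t)$ and $\xi(t)=F(t)(x(t)-\mathbb Ex(t))$, and subtract $\mathbb Em(t)$ from $m(t)$. Rename $HF^{-1}$ as $H$ and $FQF\tp$ as $Q$. Under $P^\theta$,
\begin{equation}\label{normal}
\left\{
\begin{array}{rll}
d\xi&=F\theta_1dt+dW^\theta,&\xi(0)=0,\\
dm&=(\eps H\xi+\theta_2)dt+dv^\theta,&m(0)=0,
\end{array}\right.
\end{equation}
where $W^\theta$ and $v^\theta$ are independent Brownian motions with covariance rates $Q$ and $\Sigma$. Since $\xi(T)=x(T)-\mathbb Ex(T)$, the problem is unchanged. We write $\hat\xi(T)$ and $\xi^\circ$ for the two minimizers. In this form
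\begin{equation}\label{Gamma}
\Gamma(y)=\int_0^T\Big|\int_r^TH\tp y\,dt\Big|_{Q(r)}^2dr .
\end{equation}
If $H$ is not almost everywhere zero, then $\Gamma\ne0$, and $I<\infty$ by homogeneity. If $U$ has nonempty interior, then $\omega$ is a norm and $\Gamma(y)\le C\|y\|_R\int\omega(y)dt$, so $I>0$.

To treat weak sensors and short horizons together, we let the data of (\ref{normal}) vary with $\eps$.

\begin{assumption}\label{family}
$T$ and $g$ are fixed, while $\sigma\ge1$ and $F,H,Q,R$ may depend on $\eps\in(0,1]$. The functions $F,H,Q,Q^{-1},R,R^{-1}$ are bounded uniformly in $\eps$. As $\eps\to0$, $(H,Q,R)$ converges uniformly on $[0,T]$ to $(H_0,Q_0,R_0)$, and $H_0$ is not almost everywhere zero.
\end{assumption}

We write $\Gamma_0$ and $I_0$ for (\ref{Gamma}) and (\ref{I}) with the limit coefficients, and we set
\[
S=\sigma^2\eps^{-4}.
\]
The letters $c,C$ denote positive constants that do not depend on $\eps,\sigma,\theta$ or $t$. We have $|\xi-W^\theta|\le C$ and $|\xi^\circ|\le C$. The supremum $\bar\xi=\sup_t|\xi(t)|$ satisfies
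\begin{equation}\label{tail}
P^\theta(\bar\xi>\rho)\le Ce^{-c\rho^2},\qquad\rho>0.
\end{equation}
Since $\sigma\ge1$, the $L^p$ bounds on $f^\theta$ and $1/f^\theta$ are also uniform.

\section{The value of observations under $g$-expectation}

In this section we work with (\ref{normal}) under Assumption \ref{family}.

\subsection{What no prior can hide}

Let $\Psi(\nu)$ be the probability that a standard normal variable exceeds $\nu$.

\begin{proposition}\label{lower}
There are a constant $C_1$ and, for each $\eta>0$, a constant $c_\eta>0$ with the following property. If $y$ is bounded and
\begin{equation}\label{margin}
\tfrac12\Gamma(y)-\int_0^T\omega(y)dt\ge(C_1\eps+\eta)\|y\|_\infty+\eps^2,
\end{equation}
then $\Delta\ge c_\eta\Psi(\nu_1)$, where $\nu_1^2=S\|y\|_R^2+\eps^{-2}\Gamma(y)$. More precisely, this lower bound holds for
\[
\Delta':=E^*|\hat\xi(T)-\xi^\circ|^2+A_2(\theta^*)\le\Delta .
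\]
\end{proposition}

\begin{proof}
We work under $P^*=P^{\theta^*}$ and write $\theta=\theta^*$. Hats denote optional projections on $(\mathcal Z_t)$. The function $g_2^*$ is lower semicontinuous, has bounded domain and vanishes exactly on $U$. Hence there is $C_\eta$ such that
\[
\operatorname{dist}(u,U)\le\frac{\eta}{4T}+C_\eta g_2^*(u),\qquad u\in\mathbb R^d.
\]
Let $\Omega_0$ be the event on which
\[
\int_0^T\big|E^*[\hat\xi(T)-\xi^\circ|\mathcal Z_t]\big|^2dt\le1
\quad\text{and}\quad
C_\eta\int_0^T\big(g_2^*(\theta_2)+g_2^*(\hat\theta_2)\big)dt\le\frac\eta2 .
\]
By the inequalities of Markov and Jensen,
\begin{equation}\label{markov}
P^*(\Omega_0^c)\le(T+4C_\eta/\eta)\Delta'.
\end{equation}
The drift of $\xi$ is bounded, so $|\hat\xi(t)-E^*[\hat\xi(T)|\mathcal Z_t]|\le C$. Therefore, on $\Omega_0$,
\begin{equation}\label{onO}
\int_0^T|H(\xi-W^\theta-\hat\xi)|dt\le C_1,\qquad
\int_0^T\ip y{\theta_2-\hat\theta_2}dt\ge-\int_0^T\omega(y)dt-\eta\|y\|_\infty .
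\end{equation}
The first inequality fixes $C_1$.

By Theorem \ref{A3}, the innovation process $\hat v=m-\int(\eps H\hat\xi+\hat\theta_2)dt$ is a Brownian motion with covariance rate $\Sigma$. Thus
\[
X_1=\eps^{-2}\int_0^T\ip y{dv^\theta}+\eps^{-1}\int_0^T\ip y{HW^\theta}dt,
\qquad X_2=\eps^{-2}\int_0^T\ip y{d\hat v}
\]
are centered Gaussian variables with variances $\nu_1^2$ and $\nu_2^2=S\|y\|_R^2$. Both $Z_i=\exp(X_i-\nu_i^2/2)$ have mean one, and
\[
\eps^2\log\frac{Z_2}{Z_1}=\tfrac12\Gamma(y)+\int_0^T\ip y{\theta_2-\hat\theta_2}dt+\eps\int_0^T\ip y{H(\xi-W^\theta-\hat\xi)}dt .
\]
By (\ref{margin}) and (\ref{onO}), $Z_1\le e^{-1}Z_2$ on $\Omega_0$. Hence
\[
E^*[Z_11_{\Omega_0^c}]\ge1-e^{-1}>\tfrac12=E^*[Z_11_{\{X_1\ge\nu_1^2\}}].
\]
The Neyman-Pearson lemma gives $P^*(\Omega_0^c)\ge P^*(X_1\ge\nu_1^2)=\Psi(\nu_1)$. Now use (\ref{markov}) and Lemma \ref{saddle}(iii).
\end{proof}

\subsection{Choosing the prior after the estimator}\label{after}

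Let $a$ be a bounded $(\mathcal Z_t)$-progressive process. We define a reference measure $\tP\sim\mathbb P$ in two steps. First remove the drift $\eps H\xi$ of $m$ by Girsanov's theorem, applied conditionally on $\xi$. This makes $\xi$ and $m$ independent. Then give $\xi$ the drift $F\theta_1^\circ$ and $m$ the drift $a$. The second density is a function of $\xi$ times a function of $m$, so $\xi$ and $m$ are independent under $\tP$. The processes
\[
W=\xi-\int_0^\cdot F\theta_1^\circ dt,\qquad \widetilde m=m-\int_0^\cdot a\,dt
\]
are $\tP$-Brownian motions with covariance rates $Q$ and $\Sigma$. Write
\[
\tE_m=\tE[\,\cdot\,|\mathcal Z_T],\qquad M(t)=\tE[\xi(T)-\xi^\circ|\mathcal F^w_t].
\]
Then $M(0)=0$ and $|M-W|\le C$. For a progressive process $k$, let
\[
L^k(t)=\exp\Big(\int_0^tk\tp\Sigma^{-1}d\widetilde m-\frac12\int_0^tk\tp\Sigma^{-1}k\,dr\Big).
\]

Fix $G\in\mathcal Z_T$ and $\rho\ge1$. Let $\zeta$ be $1_G$ times the projection of $\hat\xi(T)-\xi^\circ$ onto the ball of radius $\rho$ about $0$. By Theorem \ref{A3} there is a $(\mathcal Z_t)$-predictable $n\times d$ matrix process $z$ such that
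\begin{equation}\label{rep}
\zeta(t):=\tE[\zeta|\mathcal Z_t]=\tE\zeta+\int_0^tz\,d\widetilde m,\qquad \tE\int_0^T\|z\|^2dt\le C\rho^2 .
\end{equation}

\begin{lemma}\label{reduce}
Let $\theta_2$ be progressive with values in $U$. Put $\theta=(\theta_1^\circ,\theta_2)$ and $k=\eps H\xi+\theta_2-a$. If $L^k\ip{z\tp M}k$ is integrable for $dt\otimes\tP$, then
\[
\Delta\le2\int_0^T\tE\big[L^k\ip{z\tp M}k\big]dt+E^\theta\big[|M(T)|^21_{G^c}\big]+Ce^{-c\rho^2}.
\]
\end{lemma}

\begin{proof}
We have the pointwise inequality
\[
|\xi(T)-\hat\xi(T)|^2\ge|M(T)|^2-2\ip{M(T)}\zeta-|M(T)|^2\big(1_{G^c}+3\cdot1_{\{|M(T)|>\rho\}}\big).
\]
Indeed, on $G\cap\{|M(T)|\le\rho\}$ the left side is at least $|M(T)-\zeta|^2$, and elsewhere the right side is nonpositive. Take $E^\theta$ and subtract $A(\theta)$. By Lemma \ref{saddle} and (\ref{tail}), it remains to identify $E^\theta\ip{M(T)}\zeta$ with the integral in the statement.

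The density process of $P^\theta$ with respect to $\tP$ is $L^k$. Under $P^\theta$ we have $d\zeta(t)=zk\,dt+z\,dv^\theta$, while $M$ is a stochastic integral with respect to $W=W^\theta$. Hence
\[
\ip{M(t)}{\zeta(t)}-\int_0^t\ip{z\tp M}k\,dr
\]
is a $P^\theta$-local martingale starting at $0$. Its supremum is integrable, by (\ref{tail}), the bound $|\zeta(t)|\le\rho$ and the hypothesis. So it has mean zero.
\end{proof}

\subsection{The minimax lower bound}

In this subsection $U$ has an interior point $u_0$. Replace $m(t)$, $\theta_2$, $U$ and $\mathbb P$ by $m(t)-u_0t$, $\theta_2-u_0$, $U-u_0$ and $P^{(0,u_0)}$. This changes neither $\Delta$ nor $\omega$, so we may assume $u_0=0$.

Fix $I'\in(0,I_0)$ and $\lambda\in(0,1)$ with $I'<\lambda^4I_0$. Put
\[
\mathcal B=\{y:\tfrac12\|y\|_{R_0}^2\le I'\},\qquad j_y(t)=\int_0^tH_0\tp y\,dr .
\]
Choose $\eta>0$, independent of $\eps$, so small that
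\begin{equation}\label{eta}
\lambda U+\{u:|u|\le(1+\sup_t\|H(t)\|)\eta\}\subset U,\qquad
\eta|H_0(t)\tp y|\le(\lambda-\lambda^2)\omega(y)
\end{equation}
for all $t$ and all $y\in\mathbb R^d$. For a continuous path $j$ and $s\le t$, set
\[
\Lambda_Q(j;s,t)=\frac12\int_s^t|j(t)-j(r)|_{Q(r)}^2dr+\eta|j(t)-j(s)|.
\]
If $y\in\mathcal B$, then $\frac12\|\lambda^{-2}y1_{[s,t]}\|_{R_0}^2<I_0$. The definition of $I_0$ therefore gives $\frac12\Gamma_0(y1_{[s,t]})\le\lambda^2\int_s^t\omega(y)dr$. With (\ref{Gamma}) and (\ref{eta}), we obtain
\begin{equation}\label{budget}
\Lambda_{Q_0}(j_y;s,t)\le\lambda\int_s^t\omega(y)dr,\qquad y\in\mathcal B,\quad s\le t .
\end{equation}

The signal will be masked until the time $\tau=\inf\{t:\eps|\xi(t)|\ge\eta\}$. Since $|\xi-W|\le C$, Theorem \ref{A1} gives $c_1>0$, independent of $a$, such that for small $\eps$
\begin{equation}\label{exit}
\tP(\tau\le t)\le\exp\Big(-\frac{c_1}{\eps^2t}\Big),\qquad0<t\le T .
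\end{equation}

We next define two drifts that depend only on the observations. Let
\[
Y(t)=\eps^2\int_0^t\Sigma^{-1}dm,\qquad J(t)=\int_0^tH\tp dY .
\]
The quadratic variation of $Y$ has rate $S^{-1}R^{-1}$. Let $\phi$ be the convolution of $\psi$ with a smooth mollifier at scale $\eps^2$. Then
\[
\nabla\phi\in U,\qquad|\phi-\psi|\le C\eps^2,\qquad\|\nabla^2\phi\|\le C\eps^{-2}.
\]
For an integer $N$ put $t_i=iT/N$, and define
\[
a^\pm(t)=\lambda\nabla\phi\big(\pm(Y(t)-Y(t_i))\big)\quad(t_i\le t<t_{i+1}),\qquad K(t)=\int_0^t\ip{a^+-a^-}{dY}.
\]
Up to a bounded term, $\eps^{-2}K$ is the log-likelihood ratio of the drift $a^+$ against $a^-$. For $\kappa\in(0,1)$, let $G_t\in\mathcal Z_t$ be the event that some $y\in\mathcal B$ satisfies
\begin{equation}\label{good}
\sup_{r\le t}\Big(\Big|Y(r)-\int_0^ry\Big|+|J(r)-j_y(r)|\Big)<\kappa .
\end{equation}
These events decrease with $t$.

\begin{lemma}\label{variation}
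One can choose $N$ and $\kappa$ so that, for all small $\eps$ and all $t$, we have on $G_t$
\[
\Lambda_Q(J;s,t)-(K(t)-K(s))\le\frac{c_1}{4T}\qquad\text{for every }s\le t .
\]
\end{lemma}

\begin{proof}
Let $\Pi_N$ replace a function by its averages over the intervals $[t_i,t_{i+1})$. We first show that
\begin{equation}\label{compact}
\limsup_{N\to\infty}\ \sup_{y\in\mathcal B,\ s\le t}\Big[\Lambda_{Q_0}(j_y;s,t)-\lambda\int_s^t\omega(\Pi_Ny)dr\Big]\le0 .
\end{equation}
Take any sequence $(y^N,s^N,t^N)$. Along a subsequence, $y^N\to y\in\mathcal B$ weakly in $L^2$, $s^N\to s$ and $t^N\to t$. Then $j_{y^N}\to j_y$ uniformly, and $1_{[s^N,t^N]}\Pi_Ny^N\to1_{[s,t]}y$ weakly. The functional $\int\omega(\cdot)dr$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. So (\ref{compact}) follows from (\ref{budget}).

In the rest of the proof, $C$ does not depend on $N$ or $\kappa$. Apply It\^o's formula to $\phi(Y-Y(t_i))+\phi(Y(t_i)-Y)$ on each interval. The second order terms have rate at most $C\eps^{-2}S^{-1}\le C\eps^2$. Thus, for all $r$,
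\[
\Big|K(r)-\lambda\sum_{i=0}^{N-1}\omega\big(Y(t_{i+1}\wedge r)-Y(t_i\wedge r)\big)\Big|\le CN\eps^2 .
\]
On $G_t$ take $y$ as in (\ref{good}). For $r\le t$ it follows that
\[
\Big|K(r)-\lambda\int_0^r\omega(\Pi_Ny)\Big|\le C(N\eps^2+N\kappa+N^{-1/2}).
\]
The last term accounts for the incomplete interval, by the Cauchy-Schwarz inequality. Also
\[
|\Lambda_Q(J;s,t)-\Lambda_{Q_0}(j_y;s,t)|\le C\kappa+C\sup_r\|Q(r)-Q_0(r)\|.
\]
In view of (\ref{compact}), it suffices to take $N$ large, then $\kappa$ small, and then $\eps$ small.
\end{proof}

From now on $N$ and $\kappa$ are fixed, and $\tP$ is the reference measure for $a=a^+$.

\begin{lemma}\label{rare}
$\displaystyle\limsup_{\eps\to0}S^{-1}\log\sup_{\theta\in\Theta}P^\theta(G_T^c)\le-I'$.
\end{lemma}

\begin{proof}
Write $dv^\theta=\sigma R^{1/2}d\beta$, where $\beta$ is a standard $P^\theta$-Brownian motion. Then $(Y,J)$ is the sum of three processes. The first is
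\[
S^{-1/2}\Big(\int_0^\cdot R_0^{-1/2}d\beta,\ \int_0^\cdot H_0\tp R_0^{-1/2}d\beta\Big).
\]
By Theorem \ref{A2}, its distance from $\{(\int_0^\cdot y,j_y):y\in\mathcal B\}$, in the norm of (\ref{good}), is at least $\kappa/3$ with probability at most $e^{-(I'-o(1))S}$.

The second is the martingale that comes from replacing $(H,R)$ by $(H_0,R_0)$. Its quadratic variation is deterministic and $o(1/S)$. By Theorem \ref{A1}, for each fixed $q$ the probability that it reaches $\kappa/3$ is eventually less than $e^{-qS}$.

The third is the drift, which is bounded by $C\eps^2\sigma^{-2}(1+\eps\bar\xi)$. By (\ref{tail}), it reaches $\kappa/3$ with probability at most $Ce^{-c\sigma^4\eps^{-6}}\le Ce^{-cS/\eps^2}$. All three bounds are uniform in $\theta$.
\end{proof}

The next lemma says that, on $G_t$, the paths which can no longer be masked have little weight if they are given the drift $a^-$. Put
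\[
k^-=(\eps H\xi+a^--a^+)1_{\{t\ge\tau\}},\qquad D=L^{k^-}.
\]

\begin{lemma}\label{escaped}
For all small $\eps$ and every $t\in(0,T]$,
\[
\tE_m\big[(1+|\xi(t)|^2)D(t)1_{\{\tau\le t\}}\big]\le\exp\Big(-\frac{c_1}{2\eps^2t}\Big)\qquad\text{on }G_t .
\]
\end{lemma}

\begin{proof}
We work on $G_t\cap\{\tau\le t\}$. For every vector $k$,
\[
-k\tp\Sigma^{-1}a^+-\tfrac12k\tp\Sigma^{-1}k\le\tfrac12(a^+)\tp\Sigma^{-1}a^+\le C.
\]
Since $\Sigma^{-1}dm=\eps^{-2}dY$, this gives
\[
\log D(t)\le\eps^{-1}\int_\tau^t\ip\xi{dJ}-\eps^{-2}(K(t)-K(\tau))+C .
\]
By independence, $W$ remains a $\tP$-Brownian motion in the filtration $(\mathcal F_r\vee\mathcal Z_T)_r$. The covariation of $\xi$ and $J$ is zero, so integration by parts gives
\[
\int_\tau^t\ip\xi{dJ}=\ip{\xi(\tau)}{J(t)-J(\tau)}+\int_\tau^t\ip{J(t)-J(r)}{F\theta_1^\circ dr+dW(r)} .
\]
Here $|\xi(\tau)|=\eta/\eps$, and $|J|\le C$ on $[0,t]$ by (\ref{good}). Set
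\[
D'=\exp\Big(\frac1\eps\int_\tau^t\ip{J(t)-J(r)}{dW(r)}-\frac1{2\eps^2}\int_\tau^t|J(t)-J(r)|_{Q(r)}^2dr\Big).
\]
By Lemma \ref{variation},
\[
\log\frac{D(t)}{D'}\le\frac{\Lambda_Q(J;\tau,t)-(K(t)-K(\tau))}{\eps^2}+\frac C\eps\le\frac{c_1}{4T\eps^2}+\frac C\eps .
\]
Conditionally on $\mathcal F_\tau\vee\mathcal Z_T$, the variable $D'$ is a Girsanov density which adds to $\xi$ a drift of size at most $C/\eps$. The conditional mean of $(1+|\xi(t)|^2)D'$ is therefore at most $C\eps^{-2}$. Since $\tau$ is independent of $\mathcal Z_T$, (\ref{exit}) bounds the left side of the claim by
\[
C\eps^{-2}\exp\Big(\frac{c_1}{4T\eps^2}+\frac C\eps-\frac{c_1}{\eps^2t}\Big).
\]
For small $\eps$ this proves the claim for all $t\le T$ at once.
\end{proof}

\begin{proposition}\label{upper}
If $U$ has nonempty interior, then $\limsup_{\eps\to0}S^{-1}\log\Delta\le-I_0$.
\end{proposition}

\begin{proof}
We use Lemma \ref{reduce} with $a=a^+$, $G=G_T$ and $\rho=S$. On $G_t^c$ the martingale $\zeta(\cdot)$ vanishes from time $t$ on. Hence $z(t)=0$ on $G_t^c$, for almost every $t$. Let
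\[
u=-\eps^3\frac{z\tp M}{|z\tp M|}\quad(u=0\text{ if }z\tp M=0),\qquad\tau'=\inf\{t:|\log L^u(t)|\ge1\}.
\]
The quadratic variation of $\log L^u$ is at most $C\eps^6\sigma^{-2}=C\eps^2/S$. So Theorem \ref{A1} gives, for small $\eps$,
\begin{equation}\label{tauprime}
\tP(\tau'\le T)\le2e^{-cS/\eps^2}.
\end{equation}
Define
\[
\theta_2(t)=
\begin{cases}
a^+(t)-\eps H(t)\xi(t)+u(t)1_{\{t<\tau'\}},&t<\tau,\\
a^-(t),&t\ge\tau .
\end{cases}
\]
By (\ref{eta}), $\theta_2$ takes values in $U$ once $\eps^3\le\eta$. For this choice,
\[
k=u1_{\{t<\tau\wedge\tau'\}}+k^-,\qquad L^k(t)=L^u(t\wedge\tau\wedge\tau')D(t).
\]
The first factor of $L^k$ lies in $[e^{-1},e]$, and $D=1$ before $\tau$. Considering the cases $t<\tau\wedge\tau'$, $\tau'\le t<\tau$ and $t\ge\tau$ separately, we find
\begin{equation}\label{three}
\begin{split}
L^k\ip{z\tp M}k\le{}&-e^{-1}\eps^3|z\tp M|1_{\{t<\tau\}}+C\|z\|(1+|\xi|^2)D1_{\{\tau\le t\}}\\
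&+\|z\|\,|M|1_{\{\tau'\le T\}} .
\end{split}
\end{equation}
The same cases and Lemma \ref{escaped} give $\tE_m|L^k\ip{z\tp M}k|\le C\|z\|$. So the integrability hypothesis of Lemma \ref{reduce} holds.

We claim that the first term of (\ref{three}) outweighs the second. Since $|M-W|\le C$ and $Q$ is uniformly positive definite, there is $C_2$ such that, for every unit vector $\mathbf e$,
\[
\tP\big(|\ip{\mathbf e}{M(t)}|\ge1\big)\ge\tP\big(\ip{\mathbf e}{W(t)}\ge C+1\big)\ge2e^{-C_2/t},\qquad0<t\le T .
\]
By (\ref{exit}), $\tP(\tau\le t)\le e^{-C_2/t}$ for small $\eps$. If $\mathbf e$ is a leading left singular vector of $z(t)$, then $|z\tp M|\ge\|z\|\,|\ip{\mathbf e}M|$. As $z(t)$ is $\mathcal Z_T$-measurable and $(M,\tau)$ is independent of $\mathcal Z_T$, we get
\[
\tE_m\big[|z\tp M|1_{\{t<\tau\}}\big]\ge\|z\|e^{-C_2/t}.
\]
Recall that $z(t)$ vanishes off $G_t$. By Lemma \ref{escaped}, the first two terms of (\ref{three}) have total conditional mean at most
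\[
\|z\|\Big(-e^{-1}\eps^3e^{-C_2/t}+Ce^{-c_1/(2\eps^2t)}\Big).
\]
For small $\eps$, this is nonpositive for all $t\in(0,T]$.

By H\"older's inequality, (\ref{rep}) and (\ref{tauprime}), the third term of (\ref{three}) has integral at most $CSe^{-cS/\eps^2}$. Lemma \ref{reduce} and H\"older's inequality now give, for every $p>1$,
\[
\Delta\le CSe^{-cS/\eps^2}+C_pP^\theta(G_T^c)^{1-1/p}+Ce^{-cS^2}.
\]
Apply Lemma \ref{rare}, and then let $p\to\infty$ and $I'\uparrow I_0$.
\end{proof}

\subsection{The exact exponent}

\begin{theorem}\label{main}
Suppose that Assumptions \ref{gen} and \ref{family} hold and that $\partial g_2(0)$ has nonempty interior. Then $0<I_0<\infty$ and
\[
\lim_{\eps\to0}\frac{\eps^4}{\sigma^2}\log\Delta=-I_0 .
\]
In particular, for a fixed system (\ref{system}) with $\sigma=1$ and $H$ not almost everywhere zero, $\eps^4\log\Delta\to-I$, where $I$ is given by (\ref{I}).
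\end{theorem}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, take a bounded $y$ with $\frac12\Gamma_0(y)>\int\omega(y)dt$. For a small fixed $\eta$, condition (\ref{margin}) holds for all small $\eps$. Moreover $\nu_1^2/S\to\|y\|_{R_0}^2$. Proposition \ref{lower} gives
\begin{equation}\label{liminf}
\liminf_{\eps\to0}S^{-1}\log\Delta\ge\liminf_{\eps\to0}S^{-1}\log\Delta'\ge-\tfrac12\|y\|_{R_0}^2 .
\end{equation}
The constraint in (\ref{I}) defines an open subset of $L^2$, so the infimum over bounded $y$ is $I_0$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the MMSE satisfies
\[
\limsup_{\eps\to0}\frac{\eps^4}{\sigma^2}\log\mathbb E|\hat\xi(T)-\xi^\circ|^2\le-I_0 .
\]
If $g_2$ is positively homogeneous, the limit exists and equals $-I_0$.
\end{corollary}

\begin{proof}
Put $X=|\hat\xi(T)-\xi^\circ|^2$. Then $E^*X\le\Delta$. In the homogeneous case $A_2(\theta^*)=0$, so $E^*X=\Delta'$ and (\ref{liminf}) applies. This proves both claims with $E^*$ in place of $\mathbb E$. All moments of $X$, $f^{\theta^*}$ and $1/f^{\theta^*}$ are bounded uniformly in $\eps$. Hence, for every $p>1$, H\"older's inequality gives $\mathbb EX\le C_p(E^*X)^{1-1/p}$ and $E^*X\le C_p(\mathbb EX)^{1-1/p}$.
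\end{proof}

\begin{corollary}\label{short}
Consider (\ref{system}) with $\eps=\sigma=1$, and let $\Delta(T)$ be the value of the observations at horizon $T$. Suppose that $\partial g_2(0)$ has nonempty interior, that $H,Q,R$ are continuous at $0$, and that $H(0)\ne0$. Then $T^3\log\Delta(T)$ has a finite negative limit as $T\to0$. If $d=1$ and the interval $\partial g_2(0)$ has length $2\mu$, then
\[
\lim_{T\to0}T^3\log\Delta(T)=-\frac{27\pi^2}8\,\frac{\mu^2R(0)}{(H(0)Q(0)H(0)\tp)^2}.
\]
\end{corollary}

\begin{proof}
For $s\in[0,1]$ consider the processes
\[
T^{-1/2}\Phi(T,Ts)\big(x(Ts)-\mathbb Ex(Ts)\big),\qquad T^{-1}\big(m(Ts)-\mathbb Em(Ts)\big).
\]
They satisfy (\ref{normal}) on $[0,1]$, with uncertainty parameter $\theta(Ts)$ and with
\[
\eps=T^{1/2},\qquad\sigma=T^{-1/2},\qquad F(s)=T^{1/2}\Phi(T,Ts).
\]
The other coefficients converge uniformly to $H(0),Q(0),R(0)$. The change of variables divides both the squared error and the penalty by $T$. So the rescaled problem has value $\Delta(T)/T$ and $S=T^{-3}$. Theorem \ref{main} gives $T^3\log\Delta(T)\to-I_0$.

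Let $d=1$ and $q=H(0)Q(0)H(0)\tp$. The constraint in (\ref{I}) becomes
\[
\frac q2\int_0^1\Big(\int_s^1y\Big)^2ds>2\mu\|y\|_{L^1}.
\]
By Lemma \ref{ineq} and homogeneity, the infimum of $\|y\|_{L^2}$ under this constraint is $3\sqrt3\pi\mu/(2q)$. Thus $I_0=27\pi^2\mu^2R(0)/(8q^2)$.
\end{proof}

\begin{remark}
The positive exponent comes from the corner of $g_2$ at the origin. Proposition \ref{lower} holds for every $U$. If $g_2$ is differentiable at $0$, then $\omega=0$ and $I_0=0$, and (\ref{liminf}) shows that $S^{-1}\log\Delta\to0$.
\end{remark}

\begin{remark}
The explicit formulas in \cite[Corollaries 3.7 and 3.8]{JKSZ} assume that $\theta^*$ is adapted to the observations. In that case $V$ is at most the classical filtering error. A constant $\theta\in\partial g(0)$ shows that $V_0\ge\mathbb E|x(T)-\mathbb Ex(T)|^2$. So $\Delta$ would be at least the classical gain. The assumption therefore fails for all small $\eps$ in Theorem \ref{main}, and for all small $T$ in Corollary \ref{short}.
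\end{remark}

\section{A sharp threshold under large observation noise}

We now fix the coefficients, take $\eps=1$ and let $\sigma\to\infty$. The generator is $g=\mu|z_2|_1$. Thus $\theta_1=0$, $|\theta_{2,j}|\le\mu$ and $A=0$. In the normal form, $\xi=W=M$ and $\xi^\circ=0$. Let $H_j\tp$ be the $j$th row of $H$. Let $s_j(t)$ be the standard deviation of $\ip{H_j(t)}{\xi(t)}$, which in (\ref{system}) is that of the $j$th coordinate of $H(t)x(t)$. Put
\[
\mu_c=\sqrt{\pi/2}\ \max_{j\le d}\ \operatorname*{ess\,sup}_{t\le T}s_j(t).
\]
We use the notation of Section \ref{after} with $a=0$.

\begin{lemma}\label{concentration}
Fix $C_3,c_2>0$. There is $c>0$ such that, for all large $\sigma$ and every progressive $k$ with $|k|\le C_3(1+\bar\xi)$, the variable $\chi(t)=(\tE_m[(L^k(t)-1)^2])^{1/2}$ satisfies
\[
\tE\big[\chi(t)^21_{\{\chi(t)>c_2\}}\big]\le c_2^2e^{-c\sigma^2},\qquad t\le T.
\]
\end{lemma}

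\begin{proof}
Let $p=\gamma\sigma^2\ge2$, with $\gamma>0$ to be chosen. Denote by $\|\cdot\|_{p,\xi}$ the $L^p$ norm under $\tP$ conditionally on the signal. Given the signal, $L^k$ is the stochastic exponential of a martingale whose quadratic variation has rate at most $\ell^2/T$, where $\ell=C(1+\bar\xi)/\sigma$. Hence $\|L^k(t)\|_{p,\xi}\le e^{p\ell^2/2}$. Theorem \ref{A1} and Minkowski's inequality give
\[
\|L^k(t)-1\|_{p,\xi}\le2\sqrt p\,\ell e^{p\ell^2/2}.
\]
The processes $\xi$ and $m$ are independent and generate $\mathcal F_T$. Minkowski's integral inequality on the product space therefore yields
\[
(\tE\chi(t)^p)^{2/p}\le\tE\|L^k(t)-1\|_{p,\xi}^2\le C\gamma\,\tE\big[(1+\bar\xi)^2e^{C\gamma(1+\bar\xi)^2}\big].
\]
By (\ref{tail}), we can fix $\gamma$ so small that the right side is at most $c_2^2e^{-2}$. The expectation in the statement is then at most $c_2^{2-p}\tE\chi(t)^p\le c_2^2e^{-p}$.
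\end{proof}

\begin{theorem}\label{threshold}
Let $\eps=1$ and $g=\mu|z_2|_1$, and suppose that $H$ is not almost everywhere zero. There are $c,C>0$, depending on the coefficients, $T$ and $\mu$, such that for all large $\sigma$:

(i) if $0\le\mu<\mu_c$, then $c\sigma^{-2}\le\Delta\le C\sigma^{-2}$;

(ii) if $\mu>\mu_c$, then $e^{-C\sigma^2}\le\Delta\le e^{-c\sigma^2}$.
\end{theorem}

\begin{proof}
(i) The law of $\xi$ does not depend on $\theta$, so $V_0=\mathbb E|\xi(T)|^2$. Taking $\theta=0$ bounds $\Delta$ by the classical gain
\[
\int_0^T\operatorname{tr}(PH\tp\Sigma^{-1}HP)dt\le C\sigma^{-2},
\]
where $P(t)\le\int_0^tQ\,dr$ is the Kalman-Bucy error covariance.

For the other direction, choose $j$ and a set $\mathcal T\subset[0,T]$ of positive measure on which $s_j>\mu\sqrt{2/\pi}$. Put $\zeta'=\int_{\mathcal T}H_j\,dm_j$. Under every $P^\theta$, $\xi$ is a martingale orthogonal to $v^\theta$. Hence
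\[
E^\theta\ip{\xi(T)}{\zeta'}=\int_{\mathcal T}E^\theta\big[\ip{H_j}\xi(\ip{H_j}\xi+\theta_{2,j})\big]dt
\ge\int_{\mathcal T}s_j\big(s_j-\mu\sqrt{2/\pi}\big)dt=:c_3>0 .
\]
Also $E^\theta|\zeta'|^2\le C_4\sigma^2$. The estimator $c_3\zeta'/(C_4\sigma^2)$ thus has error at most $V_0-c_3^2/(C_4\sigma^2)$ under every prior.

(ii) Take a bounded $y$ with $\Gamma(y)>0$. A large fixed multiple of $y$ satisfies (\ref{margin}) with $\eps=\eta=1$. Proposition \ref{lower} then gives $\Delta\ge e^{-C\sigma^2}$.

For the upper bound, use Lemma \ref{reduce} with $a=0$, $G=\Omega$ and $\rho=\sigma$. Let $z_j$ be the columns of $z$, and choose $\theta_{2,j}=-\mu\operatorname{sgn}\ip{z_j}\xi$. Then
\[
X:=\ip{z\tp M}k=\sum_j\big(\ip{z_j}\xi\ip{H_j}\xi-\mu|\ip{z_j}\xi|\big).
\]
Put $\varrho=\sum_j(\tE_m\ip{z_j}\xi^2)^{1/2}$, so that $\varrho\le C\|z\|$. Given $\mathcal Z_T$, the matrix $z(t)$ is fixed and $\xi(t)$ is centered Gaussian. By the Cauchy-Schwarz inequality and the Gaussian moment formulas, for almost every $t$,
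\[
\tE_mX\le-\sqrt{2/\pi}\,(\mu-\mu_c)\varrho,\qquad(\tE_mX^2)^{1/2}\le C_5\varrho .
\]
Let $c_2=\sqrt{2/\pi}(\mu-\mu_c)/C_5$. Writing $L^k=1+(L^k-1)$, we obtain
\[
\tE_m[L^kX]\le C_5\varrho(\chi-c_2)\le C\|z\|\chi1_{\{\chi>c_2\}},\qquad\tE_m|L^kX|\le C\|z\|(1+\chi).
\]
By (\ref{rep}) and Lemma \ref{concentration}, $L^kX$ is integrable and its integral is at most $C\sigma e^{-c\sigma^2}$. Lemma \ref{reduce} completes the proof.
\end{proof}

\begin{remark}
Let the signal be a standard scalar Brownian motion, and let $H\neq0$ be a constant scalar. The threshold is then the horizon $T_c=2\mu^2/(\pi H^2)$. Very noisy observations have exponentially small value for $T<T_c$, and a value of the classical order for $T>T_c$. Theorem \ref{threshold} makes no claim at the threshold itself.
\end{remark}

\section{Appendix}

The first three statements are standard and are quoted in the form in which they were used.

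\begin{theorem}[Martingale inequalities \cite{RY,CK}]\label{A1}
Let $X$ be a real continuous local martingale with $X(0)=0$. If $\langle X\rangle_t\le q$ for a constant $q$, then $P(\sup_{r\le t}|X(r)|\ge\rho)\le2e^{-\rho^2/(2q)}$. In general, $\|X(t)\|_{L^p}\le2\sqrt p\,\|\langle X\rangle_t^{1/2}\|_{L^p}$ for $p\ge2$.
\end{theorem}

\begin{theorem}[Schilder's theorem for Gaussian measures \cite{DS}]\label{A2}
Let $\beta$ be a standard Brownian motion and $\mathsf A$ a bounded measurable deterministic matrix function. For every set $\mathcal C$ of continuous paths on $[0,T]$ that is closed in the uniform norm,
\[
\limsup_{S\to\infty}\frac1S\log P\Big(S^{-1/2}\int_0^\cdot\mathsf A\,d\beta\in\mathcal C\Big)\le-\inf\Big\{\frac12\int_0^T|u|^2dt:\int_0^\cdot\mathsf Au\,dt\in\mathcal C\Big\}.
\]
\end{theorem}

\begin{theorem}[Innovations and representation \cite{LS,RY}]\label{A3}
(i) Let $dm=k\,dt+dv$, where $v$ is a Brownian motion with deterministic covariance rate $\Sigma$ and $k$ is progressive with $E\int_0^T|k|^2dt<\infty$. Let $\hat k$ be the optional projection of $k$ on the filtration of $m$. Then $m-\int\hat k\,dt$ is a Brownian motion with covariance rate $\Sigma$ in that filtration.

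(ii) Let $X$ be a nondegenerate Brownian motion with its augmented filtration. Change the measure by Girsanov's theorem so that $X$ has a bounded adapted drift $a$. Then every local martingale for the new measure is a constant plus a stochastic integral with respect to $X-\int a\,dt$.
\end{theorem}

The last lemma supplies the constant in Corollary \ref{short}. Its proof uses the classical device of bounding an exact derivative, as in Sz.-Nagy \cite{Nagy}.

\begin{lemma}\label{ineq}
For every real $y\in L^2(0,1)$,
\[
\int_0^1\Big(\int_s^1y\Big)^2ds\le\frac8{3\sqrt3\,\pi}\|y\|_{L^1}\|y\|_{L^2},
\]
with equality for $y(s)=\sin\big(\frac{3\pi}4(s-\frac13)^+\big)$.
\end{lemma}

\begin{proof}
We may assume that $y\ge0$ and $\|y\|_{L^1}=1$. The function $f(s)=\int_s^1y$ decreases from $1$ to $0$. With $\gamma=\int_0^1f^2ds$, we have
\[
\frac\pi4=\int_0^1y\sqrt{1-f^2}\,ds\le\|y\|_{L^2}\sqrt{1-\gamma}.
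\]
Hence $\gamma/\|y\|_{L^2}\le\frac4\pi\gamma\sqrt{1-\gamma}\le\frac4\pi\cdot\frac2{3\sqrt3}$. For the stated function, $\|y\|_{L^1}=\frac4{3\pi}$, $\|y\|_{L^2}^2=\frac13$, and the left side equals $\frac23(\frac4{3\pi})^2$.
\end{proof}

\end{document}
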